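# Globalization with Bounded Multipliers for the Nonlinear Complementarity Problem: An Euler Characteristic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Yang asked whether the multipliers in Lagrangian globalization (LG) can be kept bounded. We study this question for all continuous-time methods whose velocity depends, possibly discontinuously, on the current point, on finitely many derivatives of the problem there, and on multipliers confined to a compact set $\Lambda$ of positive reach. The test problems are smooth coercive complementarity problems with a unique, nondegenerate solution. In dimension $n\ge4$, a method that converges from every initial state on all test problems, and does so stably on just one of them, must satisfy $\chi(\Lambda)=0$. The obstruction is a torsion class in the stable homotopy groups of spheres, and it already occurs on a compact family of problems. Conversely, if $\Lambda$ is a compact connected manifold with $\chi(\Lambda)=0$, every compact family of test problems is solved stably by a smooth first-order method with multipliers in $\Lambda$. For a suitable product of a torus and a convex body, one discontinuous method solves all test problems stably. For methods of LG type on a bounded domain, the impossibility holds without any stability assumption.

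**Key words:** Nonlinear complementarity problem; Lagrangian globalization; Bounded multipliers; Global convergence; Euler characteristic

## 1. Introduction

Given a smooth map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
An NCP function turns (1) into a system $\Phi(x)=0$, but descent on $\|\Phi\|^2$ may end at a stationary point which is not a solution. The LG method [5, 16, 17] removes such points by introducing multipliers and descending on
$$P_c(x,\lambda)=f(x)+\lambda^T\Phi(x)+\tfrac12c\|\Phi(x)\|^2 .$$
Qi and Yang [17] proved that, under their assumptions, every accumulation point gives a solution. However, $P_c$ is affine in $\lambda$, so its nonempty level sets are unbounded, and accumulation points need not exist. They closed their paper by asking whether unbounded multipliers can be avoided.

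The usual remedy in constrained optimization is to project the multipliers onto a box [1]. One could also normalize them to a sphere, or change the Lagrangian altogether. This suggests a more general question: which compact sets $\Lambda$ can carry the multipliers of a globally convergent method?

We answer it for continuous-time methods that use only local information about $F$. The test problems are smooth, coincide with $x-e$ outside a fixed ball, and have a unique, nondegenerate solution. Convergence is required from every initial state. It is called *stable* if it is uniform on bounded sets of initial states. The answer is governed by the Euler characteristic $\chi(\Lambda)$.

- Let $\chi(\Lambda)\ne0$ and $n\ge4$, or let $\chi(\Lambda)$ be odd and $n\ge2$. Then a method that converges stably on one test problem fails to converge on another (Theorem 5.1).
- If in addition $n\ge3$, the domain is bounded, and the primal velocity satisfies a nonvanishing condition typical of LG methods, no stability assumption is needed (Theorem 5.2).
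- If $\Lambda$ is a compact connected manifold with $\chi(\Lambda)=0$, each compact family of test problems is solved stably by some method with multipliers in $\Lambda$ (Theorem 6.1).
- With multipliers in the product of the torus $\mathbb T^{n+2}$ and a convex body, a single method, which uses no problem constants, converges stably on every test problem (Theorem 6.2).

Thus, for $n\ge4$ and compact families, we obtain an exact criterion. Boxes of any dimension fail, and so do even-dimensional spheres, while one angle succeeds.

Earlier impossibility theorems either restrict the information available to the method, as in Saari and Simon [18] and Hart and Mas-Colell [11], or use a solution set with nontrivial homology, as in Milionis et al. [14] and Soleymani et al. [19]. Here the method sees all derivatives up to any finite order, and the solution is one regular point. On the positive side, homotopy methods [4] start from a prescribed state of their auxiliary variables. The convergent game dynamics of Biggar et al. [3] and Wang [22] read the whole game; one construction in [22] uses an auxiliary circle.

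Our tools are Dold's index for families [8] and Conley's idea of isolation [6]. The closest precursor of the argument is Kvalheim's observation [12] that families of asymptotically stable vector fields are null-homotopic among fields with a single zero. The positive results borrow periodic forcing from Coron [7] and dense search from Mårtensson [13].

Section 2 collects the tools and Section 3 describes the algorithm model. Section 4 computes the index of the rest points in two ways. Sections 5 and 6 prove necessity and sufficiency, and Section 7 contains final remarks.

**Notation.** We write $e=(1,\dots,1)^T$, $\|\cdot\|$ for the Euclidean norm, $d_S$ for the distance to a set $S$, and $N_S$ for its Clarke normal cone. The list of derivatives of $F$ at $x$ of orders $0,\dots,k$ is $j^kF(x)$. The $q$th stable homotopy group of spheres is $\pi_q^s$, and $Q=[0,1]^q$.

## 2. Preliminaries

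A *set-valued map* will always be upper semicontinuous with nonempty compact convex values. A *zero* is a point whose value contains $0$. Continuous maps $f_\nu$ *approximate* $f$ if $\operatorname{dist}(f_\nu(u_\nu),f(u))\to0$ whenever $u_\nu\to u$.

Let $U\subset\mathbb R^{q+d}$ be open, and let $f:U\to\mathbb R^d$ be continuous with compact zero set. Take a compactly supported cutoff $\kappa$ equal to $1$ near the zeros. Then $f/\kappa$, extended by $\infty$, is a map $S^{q+d}\to S^d$. Its stable class is the *index* $I(f,U)\in\pi_q^s$; see [8].

If $f$ is set-valued, separation and a partition of unity give a continuous $g$ with the same zeros such that $g(u)^Tv>0$ for all $v\in f(u)$ whenever $0\notin f(u)$. Such maps form a convex set, so $I(f,U):=I(g,U)$ is well defined. For compact $K$ with no zero on $\partial K$, we write $I(f,K)$ for $I(f,\operatorname{int}K)$.

**LEMMA 2.1.** *(i) The index vanishes if there is no zero, and is unchanged by restriction to a neighbourhood of the zeros. It is invariant under homotopies that are defined on an open subset of $[0,1]\times\mathbb R^{q+d}$ and have compact zero set.*

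*(ii) If $f_\nu$ approximate $f$, then $I(f_\nu,K)=I(f,K)$ for large $\nu$.*

*(iii) For $q=0$ the index is the Brouwer degree. If $f$ is smooth and $0$ is a regular value, it is the framed cobordism class of $f^{-1}(0)$.*

*(iv) Let $Y=\{y\in\mathbb R^n:\|y\|\le\rho\}$, and let $K\subset\mathbb R^{q+n}$ and $L\subset\mathbb R^m$ be compact. Suppose that $f:K\to Y$ is continuous with $f(\partial K)\subset\partial Y$. Let $h$ be a set-valued map from $Y\times L$ to $\mathbb R^{n+m}$ with no zero on the boundary. Then*
$$I\big(h(f(u),\lambda),K\times L\big)=I(h,Y\times L)\,I(f,K).$$

*Proof.* Part (i) follows from the definition. In (ii), $g^Tf_\nu>0$ on $\partial K$ for large $\nu$, so a linear homotopy applies. Part (iii) is the Pontryagin construction [15].

In (iv) we may take $h$ single-valued. The map of spheres on the left is the $m$-fold suspension of the map of $f$, followed by a self-map of $S^{n+m}$ of degree $I(h,Y\times L)$. Stably, composition with that self-map is multiplication by its degree. □

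The next result is classical; see [21].

**LEMMA 2.2.** *For $l\ge2$, the suspended Hopf map in $\pi_{l+1}(S^l)$ has stable class of order $2$. For $l\ge3$ and every odd prime $p$, some element of $\pi_{l+2p-3}(S^l)$ has stable class of order $p$.*

We also use the following facts about $\dot z\in V(b,z)$, where $V$ is set-valued and $b\in Q$ is a parameter; see [2] and [10, §§7–8].

**LEMMA 2.3.** *(i) On any compact set, $V$ is approximated by restrictions of globally Lipschitz maps $V_\nu$.*

*(ii) Consider a sequence of solutions of the inclusion, or of $\dot z=V_\nu(b_\nu,z)$ with $\nu\to\infty$, which stay in that compact set on a bounded time interval. Then a subsequence converges uniformly to a solution of the inclusion, with the limiting parameter.*

*(iii) If all solutions starting in a compact set exist on $[0,T]$, they fill a compact set. Solutions from nearby points, and solutions for $V_\nu$ with large $\nu$, are uniformly close to them on $[0,T]$.*

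## 3. Algorithm model

Let $B$ be the open ball with centre $e$ and radius $1/2$. Denote
$$\mathcal C:=\{F\in C^\infty(\mathbb R^n,\mathbb R^n): F(x)=x-e\ \text{ for }x\notin B\},$$
with the $C^\infty$ topology. For $F\in\mathcal C$, a point $x\ge0$ with $x_i=0$ has $F_i(x)=-1$. Hence the solutions of (1) are exactly the zeros of $F$.

The class $\mathcal U$ of *test problems* consists of those $F\in\mathcal C$ that have exactly one zero $x_F$, with $F'(x_F)$ nonsingular. This zero has local degree $1$. We put $\Psi:=\frac12\|F\|^2$.

A *multiplier space* is a nonempty compact set $\Lambda\subset\mathbb R^m$ of positive reach, meaning that all points near $\Lambda$ have a unique nearest point in it [9]. Compact convex sets, compact smooth submanifolds with or without boundary, and their products are examples.

**ALGORITHM 3.1.** Choose an order $k$, a closed convex set $X\supset B$, a multiplier space $\Lambda$, and a set-valued map $G$ with values in $\mathbb R^{n+m}$. Put $Z:=X\times\Lambda$. From any initial state in $Z$, follow an absolutely continuous solution $z=(x,\lambda)$ of
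$$\dot z\in G\big(z,j^kF(x)\big)-N_Z(z),\qquad z(t)\in Z. \tag{2}$$

We call such a choice a *method*, and the solutions of (2) *$F$-trajectories*. A *rest point* is a constant trajectory. The model contains projected and Clarke subgradient flows, and the Filippov or Krasovskii regularization of any locally bounded rule.

A method *converges* on $F\in\mathcal U$ if every maximal $F$-trajectory is defined on $[0,\infty)$ and satisfies $x(t)\to x_F$. It *converges stably* if this limit is uniform over the trajectories starting in any bounded set. The multipliers are not required to converge.

It is convenient to remove the constraint $z\in Z$. Fix $\delta>0$ with $2\delta$ less than the reach of $\Lambda$. The set $\Lambda_\delta:=\{d_\Lambda\le\delta\}$ is a compact manifold with boundary that deformation retracts onto $\Lambda$. Let $\Pi$ be the projection onto $Z$, and choose a continuous function $\gamma$ with $\gamma(z,j)\ge1+2\max\{\|v\|:v\in G(z,j)\}$. On $O:=\mathbb R^n\times\{d_\Lambda<2\delta\}$ define
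$$V(z,F):=G(\Pi z,j)-\gamma(\Pi z,j)\big(\partial d_X(x)\times\partial d_\Lambda(\lambda)\big),\qquad j=j^kF(x).$$

Along a solution of $\dot z\in V(z,F)$, each of $d_X$ and $d_\Lambda$ decreases at rate at least $\gamma/2$ while it is positive, and the speed is at most $2\gamma$. Thus the solution reaches $Z$ within a time and a path length bounded in terms of the initial distance. From then on it solves (2). The extension therefore inherits convergence and stable convergence, and all its rest points and closed curves lie in $Z$. In Sections 4 and 5, trajectories are those of $V$.

The next lemma shows that local data at a non-solution can always come from a test problem.

**LEMMA 3.1.** *Let $\mathcal P\subset B\times\mathcal C$ be a compact set of pairs $(p,E)$ with $E(p)\ne0$. There is a compact $\mathcal K\subset\mathcal U$ such that, for each $(p,E)\in\mathcal P$, some $F\in\mathcal K$ equals $E$ near $p$.*

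*Proof.* Fix $(p,E)$. Choose a diffeomorphism $\phi$, compactly supported in $B$, with $\phi(p)=e+E(p)/(4\|E(p)\|)$. Then $F_1:=\phi-e\in\mathcal U$. On a small closed ball about $p$, both $F_1$ and $E$ have positive inner product with $E(p)$.

Let $\kappa$ be a smooth cutoff supported in this ball and equal to $1$ near $p$. For all $(\tilde p,\tilde E)$ near $(p,E)$, the map $(1-\kappa)F_1+\kappa\tilde E$ belongs to $\mathcal U$ and equals $\tilde E$ near $\tilde p$. It depends continuously on $\tilde E$. Cover $\mathcal P$ by finitely many compact relative neighbourhoods of this kind. □

## 4. The index of the rest points

Fix $F_0\in\mathcal U$ and write $x^*:=x_{F_0}$. Let $S\subset B$ be a closed ball centred at $x^*$. Let $F_b$, $b\in Q$, be a continuous family in $\mathcal C$ whose member at $b=0$ is $F_0$.

**PROPOSITION 4.1.** *Let $C=C_1\times\Lambda_\delta$, where $C_1\subset\mathbb R^n$ is a convex body. Suppose that, for some $T>0$, all maximal $F_0$-trajectories from $C$ exist and lie in $\operatorname{int}C$ for $t\ge T$. Then $I(-V(\cdot,F_0),C)=\chi(\Lambda)$.*

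*Proof.* Let $\varphi^t$ be the flow of a close Lipschitz approximation. By Lemma 2.3, $\varphi^t(C)\subset O$ for $t\in[0,2T]$, and $\varphi^t(C)\subset\operatorname{int}C$ for $t\in[T,2T]$. Iterating, the last inclusion holds for all $t\ge T$. Hence no rest point or periodic point lies on $\partial C$.

The homotopy $(z-\varphi^tz)/t$, $0\le t\le T$, identifies the required index with the fixed point index of $\varphi^T:C\to C$. Since $O$ retracts onto $C$, this map is homotopic to the identity of $C$. The Lefschetz–Hopf theorem gives the value $\chi(C)=\chi(\Lambda)$. □

The next result shows that the rest points of a method reproduce the index of the zeros of the problem, up to a fixed integer factor.

**PROPOSITION 4.2.** *Let $\Omega$ be open with $\bar\Omega\subset B$, and suppose that $F_b(x)\ne0$ on $\partial(Q\times\bar\Omega)$. There is a compact $\mathcal K\subset\mathcal U$, independent of the method and of $\Lambda$, with the following property. If no $F\in\mathcal K$ has a rest point with $x\ne x_F$, then*
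$$I\big(-V(z,F_b),Q\times\bar\Omega\times\Lambda_\delta\big)=I\big(-V(\cdot,F_0),S\times\Lambda_\delta\big)\,I\big(F_b(x),Q\times\bar\Omega\big). \tag{3}$$

*Proof.* Choose $\rho>0$ below the minima of $\|F_b(x)\|$ on $\partial(Q\times\bar\Omega)$ and of $\|F_0\|$ on $\partial S$. Let $\kappa$ be a smooth cutoff, supported in $B$, equal to $1$ on a ball containing $\bar\Omega\cup S$. For $x$ in that ball define
$$E_{x,y}:=F_0+\kappa\cdot\big(y-F_0(x)\big)\in\mathcal C,$$
so that $E_{x,y}(x)=y$. Put
$$y=y(b,x):=\frac{\rho\,F_b(x)}{\max\{\rho,\|F_b(x)\|\}},\qquad x_s:=(1-s)x+sx^*.$$
Apply successively, for $0\le s\le1$, the homotopies
$$-V\big((x,\lambda),(1-s)F_b+sE_{x,y}\big),\qquad -V\big((x_s,\lambda),E_{x_s,y}\big).$$
They lead from $-V(z,F_b)$ to $h(y(b,x),\lambda)$, where
$$h(y,\lambda):=-V\big((x^*,\lambda),E_{x^*,y}\big),\qquad \|y\|\le\rho.$$
Apply the same homotopies with $q=0$ to $F_0$ on $S$.

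No zero occurs when $\lambda\in\partial\Lambda_\delta$. On the rest of the boundaries, $V$ is evaluated at pairs (point $p$, problem $E$) with $E(p)\ne0$. These pairs, together with $(x^*,E_{x^*,y})$ for $\|y\|=\rho$, form a compact set independent of the method. Let $\mathcal K$ be given by Lemma 3.1 for this set.

Since $V$ depends only on derivatives at the current point, a zero at one of these pairs would be a rest point at a non-solution of some $F\in\mathcal K$. Hence all the homotopies are admissible, and $h$ has no boundary zero. By Lemma 2.1(iv), the left side of (3) equals $I(h)\,I(F_b,Q\times\bar\Omega)$. The case $q=0$ gives $I(-V(\cdot,F_0),S\times\Lambda_\delta)=I(h)\,I(F_0,S)=I(h)$. □

We now give a dynamical condition under which the index vanishes. A *circuit* is a closed curve of positive duration formed by an arc of an $F_b$-trajectory followed by an arc of an $F_0$-trajectory. Either arc may be absent, and rest points count as circuits.

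**PROPOSITION 4.3.** *Let $q\ge1$ and let $K\subset O$ be compact. Suppose that*

*(a) no circuit contained in $K$ meets $\partial K$;*

*(b) for $b\in\partial Q$, no $F_b$-trajectory stays in $K$ for all $t\ge0$.*

*Then $I(-V(z,F_b),Q\times K)=0$.*

*Proof.* By (b) and Lemma 2.3(ii), there is $T$ such that no $F_b$-trajectory with $b\in\partial Q$ stays in $K$ throughout $[0,T]$. Let $\varphi_b^t$ be the flows of a Lipschitz approximation $V_\nu$. Let $(t,s)$ run along the path
$$\Gamma:=([0,T]\times\{0\})\cup(\{T\}\times[0,T]).$$
Define
$$f_{t,s}(b,z):=\frac{z-\varphi_0^s\varphi_b^tz}{t}\quad(t>0),\qquad f_{0,0}:=-V_\nu .$$
The domain is the open set on which $b\in\operatorname{int}Q$ and the entire broken arc from $z$ to $\varphi_0^s\varphi_b^tz$ lies in $\operatorname{int}K$. The zeros correspond to closed broken arcs and, at $t=0$, to rest points.

We claim that, for large $\nu$, no such closed arc contained in $K$ meets $\partial K$ or has $b\in\partial Q$. Otherwise pass to a limit by Lemma 2.3(ii). If the durations tend to zero, first repeat each arc to fill a unit time interval; the limit is then a rest point. In all cases we obtain a circuit in $K$ that meets $\partial K$ or has $b\in\partial Q$.

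The first alternative contradicts (a). In the second, either $s=0$ and the circuit is a closed $F_b$-trajectory, or $t=T$. Both contradict the choice of $T$. This proves the claim.

The zero set of the homotopy is therefore compact in its domain. At $(t,s)=(T,T)$ the domain is empty for large $\nu$, because $0\in\partial Q$. Lemma 2.1(i) and (ii) finish the proof. □

## 5. Necessity of zero Euler characteristic

We consider the following restriction on the dimension and on the integer $\chi$:
$$n\ge4\ \text{ and }\ \chi\ne0,\qquad\text{or}\qquad n\ge2\ \text{ and }\ \chi\text{ odd}. \tag{4}$$
The first step is to insert a topological defect into a test problem, away from its solution.

**LEMMA 5.1.** *Assume (4) and let $F_0\in\mathcal U$. There are $q\ge1$, an open ball or annulus $\Omega$ with $\bar\Omega\subset B\setminus\{x^*\}$, and a continuous family $F_b\in\mathcal C$, $b\in Q$, equal to $F_0$ at $b=0$, such that*

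*(i) $F_b=F_0$ outside $\Omega$;*

*(ii) $F_b$ has no zero in $\bar\Omega$, and hence belongs to $\mathcal U$, for $b\in\partial Q$;*

*(iii) $\chi\cdot I(F_b(x),Q\times\bar\Omega)\ne0$.*

*If $n\ge3$, then $\Omega$ may be any sufficiently small ball about any point of $B\setminus\{x^*\}$.*

*Proof.* Let $n\ge3$. Choose a prime that does not divide $\chi$, taking $2$ if $\chi$ is odd. Lemma 2.2 gives $q\ge1$ and $\alpha\in\pi_{q+n-1}(S^{n-1})$ whose stable class has this prime order. In particular, $\chi\alpha\ne0$ in $\pi_q^s$.

Let $y_0$ be the value of $F_0$ at the centre of $\Omega$, and take $\Omega$ so small that $\|F_0-y_0\|<\|y_0\|$ on $\bar\Omega$. Represent $\alpha$ by a smooth map
$$Y:\mathbb R^{q-1}\times\mathbb R^n\to\{y:\|y\|=\|y_0\|\}$$
which equals $y_0$ outside a compact subset of $(0,1)^{q-1}\times\Omega$ and has $-y_0$ as a regular value. For $b=(b',\tau)$ set
$$F_b(x):=F_0(x)+\tau\big(Y(b',x)-y_0\big).$$

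On $\partial(Q\times\bar\Omega)$, either $F_b(x)=F_0(x)$, or $\tau=1$ and $F_b=Y+(F_0-y_0)$. This proves (i) and (ii). It also shows that shrinking $F_0-y_0$ to zero creates no boundary zero. The resulting map $(1-\tau)y_0+\tau Y$ vanishes exactly where $\tau=1/2$ and $Y=-y_0$. Its framed zero set is the Pontryagin manifold of $Y$, with the additional normal direction $\partial_\tau$. The index is therefore $\pm\alpha$.

For $n=2$, identify $\mathbb R^2$ with $\mathbb C$ and let $\Omega$ be a small round annulus about $x^*$. Let $\beta$ be a smooth nondecreasing function of $\|x-x^*\|$ that rises from $0$ to $1$ inside $\Omega$ and has $1/2$ as a regular value. Put
$$F_b:=\big(1-b+b\exp(2\pi i\beta)\big)F_0,\qquad b\in[0,1].$$
Properties (i) and (ii) are clear. The zero set in $Q\times\Omega$ is the round circle $\{b=\beta=1/2\}$. The first factor is rotation invariant and gives this circle the untwisted framing. Multiplication by $F_0$, which has winding number $1$, adds one twist. Thus the index is the Hopf class, which has order $2$. □

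We can now prove the main result of this section.

**THEOREM 5.1.** *Assume (4) and let $F_0\in\mathcal U$. There is a compact family $\mathcal K\subset\mathcal U$, depending only on $F_0$ and $\chi$, such that no method with $\chi(\Lambda)=\chi$ both converges on every member of $\mathcal K$ and converges stably on $F_0$.*

*Proof.* Take the family of Lemma 5.1, and choose $S$ disjoint from $\bar\Omega$. Let $\mathcal K$ consist of the family in Proposition 4.2 and the problems $F_b$, $b\in\partial Q$. Suppose that such a method exists. Proposition 4.1 with $C_1=S$, followed by (3), gives
$$I\big(-V(z,F_b),Q\times\bar\Omega\times\Lambda_\delta\big)=\chi\cdot I(F_b,Q\times\bar\Omega)\ne0. \tag{5}$$
We will contradict this by Proposition 4.3.

Let $A$ be the union of the $F_0$-trajectories that are defined for all $t\in\mathbb R$ and stay in $\{x^*\}\times\Lambda$. By Lemma 2.3(ii), $A$ is compact and contains the limit points of every $F_0$-trajectory.

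Any point on a forward trajectory from $A$ can be reached from $\{x^*\}\times\Lambda$ in an arbitrarily long time. By stable convergence, its primal component is $x^*$. Stable convergence also gives $T$ such that all $F_0$-trajectories from $S\times\Lambda_\delta$ satisfy $x(t)\in\operatorname{int}S$ for $t\ge T$. Applying Lemma 2.3(iii) on $[0,T]$, we find a compact neighbourhood $A'\subset\operatorname{int}(S\times\Lambda_\delta)$ of $A$ from which every $F_0$-trajectory keeps $x(t)$ in $S$ forever.

By stable convergence and Lemma 2.3(iii) again, there is $R$ such that $\|x(t)-e\|<R$ on all $F_0$-trajectories from $\bar B\times\Lambda_\delta$. Define
$$K:=\big(\{\|x-e\|\le R\}\times\Lambda_\delta\big)\setminus\operatorname{int}A'.$$

To verify (a), consider a circuit in $K$. It lies in $Z$, so it avoids $\{d_\Lambda=\delta\}$. It must meet $\Omega\times\Lambda$: otherwise it is a closed $F_0$-trajectory and lies in $A$. Each of its points with $x\notin\bar B$ then lies on an $F_0$-arc starting in $\bar B\times\Lambda$, and so has $\|x-e\|<R$. Finally, the circuit avoids $A'$. Indeed, after visiting $A'$ it would keep $x$ in $S$, where all the problems coincide, and would never return to $\Omega\times\Lambda$. Hence the circuit avoids $\partial K$.

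To verify (b), let $b\in\partial Q$. Every $F_b$-trajectory has $x(t)\to x^*$, so it is eventually an $F_0$-trajectory. Its limit points lie in $A$, and it leaves $K$.

Thus $I(-V(z,F_b),Q\times K)=0$. A rest point of $F_b$ with $x\notin\Omega$ is a rest point of $F_0$ and lies in $A$. All rest points in $K$ therefore lie in $\Omega\times\Lambda$, and $\bar\Omega\times\Lambda_\delta\subset K$. Lemma 2.1(i) now contradicts (5). □

For a large class of methods, the stability assumption can be removed.

**ASSUMPTION A.** There are $E\in\mathcal C$ and $p\in B$ with $E(p)\ne0$ such that, for every $\lambda\in\Lambda$, all elements of $G((p,\lambda),j^kE(p))$ have nonzero $x$-component.

**THEOREM 5.2.** *Suppose that $n\ge3$, that $\chi(\Lambda)$ satisfies (4), that $X$ is compact, and that Assumption A holds. Then some $F\in\mathcal U$ has a trajectory on $[0,\infty)$ with $\inf_t\|F(x(t))\|>0$.*

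*Proof.* Suppose not. Then no test problem has a rest point at a non-solution. By Lemma 3.1, choose $F_0\in\mathcal U$ equal to $E$ near $p$. Proposition 4.1 applies with $C_1=\{d_X\le\delta\}$. Restricting to a neighbourhood of the zeros gives $I(-V(\cdot,F_0),S\times\Lambda_\delta)=\chi(\Lambda)$. Hence (5) holds for the family of Lemma 5.1 on any sufficiently small ball $\Omega$ about $p$.

Separation and a partition of unity give a smooth $u(\lambda)$ and $c>0$ such that $u(\lambda)^T\dot x\ge2c$ along $F_0$-trajectories with $x$ near $p$ and $\lambda\in\Lambda_\delta$. Put $L(z):=u(\lambda)^T(x-p)$. For small $r$, the ball $\|x-p\|\le2r$ lies in $B$ and contains no zero of $F_0$. On this ball, $F_0$-trajectories satisfy $\dot L\ge c$ and $\|\dot x\|\le M$ for some $M$. Define
$$w(z):=\|x-p\|+\frac{M+1}{c}|L(z)|.$$
Along these trajectories, $w$ strictly decreases while $L<0$ and strictly increases while $L>0$. It therefore has no local maximum.

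Let $K:=\{z\in\mathbb R^n\times\Lambda_\delta:w(z)\le r\}$, and choose $\Omega$ so small that $w<r$ on $\bar\Omega\times\Lambda_\delta$. A circuit in $K$ that met $\{w=r\}$ would maximize $w$ at a point near which it is an $F_0$-trajectory. This is impossible, and circuits also avoid $\{d_\Lambda=\delta\}$. So (a) holds.

For $b\in\partial Q$, the test problem $F_b$ has no zero in $\|x-p\|\le r$, so (b) holds by supposition. All rest points in $K$ lie over $\Omega$, since $\dot L\ge c$ elsewhere. Proposition 4.3 contradicts (5). □

Consider, for example, the LG flow with $f(x)=e^Tx$ and the NCP function $\phi_7$ of [17]. Its primal velocity is $-\nabla f-\Phi'(x)^T(\lambda+c\Phi(x))$. Where $F$ is locally equal to $-e$, we have $\Phi=e$ and $\Phi'=0$, so Assumption A holds. For $n\ge3$ and compact $X$, this flow therefore has a trajectory with residual bounded away from zero on some test problem, whichever local rule is used to keep its multipliers in a box.

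## 6. Sufficiency of zero Euler characteristic

In this section $X=\bar B$. Note that $-\nabla\Psi(x)=e-x$ points inward on $\partial B$.

**THEOREM 6.1.** *Let $\Lambda$ be a compact connected smooth submanifold of $\mathbb R^m$, possibly with boundary, with $\chi(\Lambda)=0$. For every compact $\mathcal K\subset\mathcal U$, some smooth method of order $1$ with multiplier space $\Lambda$ converges stably on every member of $\mathcal K$.*

*Proof.* By Hopf's theorem, $\Lambda$ carries a smooth vector field $w$ without zeros that points inward on the boundary. Let $\phi_t$ be its semiflow and $l=\dim\Lambda$.

We first find a function that varies along every orbit, by a genericity argument in the manner of Takens [20]. For small $\tau>0$, the points $\phi_{j\tau}\lambda$, $0\le j\le l+1$, are distinct for every $\lambda$. Polynomials of degree at most $l+1$ take arbitrary values at such points. The pairs $(\lambda,h)$ for which the polynomial $h$ has equal values at all these points thus form a submanifold of codimension $l+1$. By Sard's theorem, some $h$ occurs in no such pair. By compactness, this $h$ varies by at least some $\eta>0$ along every orbit segment of duration $(l+1)\tau$.

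Since $\mathcal K$ is compact, there are positive constants $\mu,\varepsilon,r,L$ such that, for all $F\in\mathcal K$ and $x\in\bar B$:

- $\nabla\Psi(x)^T(x-x_F)\ge\mu\|x-x_F\|^2$ whenever $\Psi(x)\le2\varepsilon$;
- $\Psi(x)\le\varepsilon$ whenever $\|x-x_F\|\le r$;
- $\|\nabla\Psi(x)\|\le L$.

Let $c_1,\dots,c_N\in B$ be an $r/2$-net of $\bar B$. Choose smooth nonnegative functions $\kappa_i$ on $\mathbb R$, of period $\eta/2$ and with disjoint supports, such that each equals $2(L+\mu r)/r$ on some interval. Let $\sigma\ge0$ be smooth, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. Consider
$$\dot x=-\nabla\Psi(x)-\sigma(\Psi(x))\sum_i\kappa_i(h(\lambda))(x-c_i),\qquad\dot\lambda=\varepsilon'w(\lambda).$$
This field is tangent to $Z$ and points inward on its boundary, so the normal cone term in (2) is inactive.

Fix $F\in\mathcal K$ and an index $i$ with $\|c_i-x_F\|\le r/2$. Within a bounded time, $h(\lambda(t))$ crosses a translate of the interval chosen for $\kappa_i$. For small $\varepsilon'$, independent of $F$ and of the initial state, the crossing lasts at least $1/(\mu r)$.

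Put $D:=\|x-x_F\|\le1$. During the crossing, as long as $D\ge r$, we have $(x-c_i)^T(x-x_F)\ge Dr/2$. If $\Psi\le2\varepsilon$, it follows that $\dot D\le-\mu D\le-\mu r$. If $\Psi\ge2\varepsilon$, then $\dot D\le L-(L+\mu r)=-\mu r$.

Hence $x$ enters $\{\Psi\le\varepsilon\}$ within a bounded time. There it follows the gradient flow, so it remains in that set and $\dot D\le-\mu D$. □

Theorems 5.1 and 6.1 together give the criterion.

**COROLLARY 6.1.** *Let $n\ge4$, and let $\Lambda$ be a compact connected smooth manifold, possibly with boundary. The following statements are equivalent.*

*(i) For every compact $\mathcal K\subset\mathcal U$, some method with multiplier space $\Lambda$ converges stably on every member of $\mathcal K$.*

*(ii) $\chi(\Lambda)=0$.*

The method in Theorem 6.1 depends on bounds for the family. We now construct one that needs no such bounds. The difficulty is to leave arbitrarily deep spurious minima of $\Psi$ while remaining stable at the true solution.

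The multipliers are the following.

- A phase $\theta\in\mathbb R/5\mathbb Z$, with $\dot\theta=1$.
- A clock $(\tau,\eta)\in(\mathbb R\times\mathbb T^n)/\big((\tau+1,\eta)\sim(\tau,\eta+\alpha)\big)$, where translation by $\alpha$ has all its orbits dense. This space is a torus $\mathbb T^{n+1}$.
- Registers $\xi\in\bar B$ and $a,v,\ell\in[0,1]$.

Fix a continuous surjection $c_0:\mathbb T^n\to\bar B$. The *probe* $y$ is a continuous $\bar B$-valued function of the clock that equals $c_0(\eta)$ for $0\le\tau\le1/2$. Define
$$u(x):=\frac{\|F(x)\|}{1+\|F(x)\|},\qquad s(x):=\min\Big\{1,\frac{\|F(x)\|}{|\det F'(x)|}\Big\},$$
with $s=1$ when the determinant vanishes. As a function of $(F(x),F'(x))$, $s$ is continuous except at singular zeros, which test problems do not have.

The instruction $\zeta\leftarrow\zeta^\circ$ means that $\zeta$ moves towards $\zeta^\circ$ at speed $2$ and stops there. A bracket $[\,\cdot\,]$ equals $1$ if its condition holds and $0$ otherwise.

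**ALGORITHM 6.1.** Perform Step $i$ while $i-1<\theta<i$. Variables not mentioned are at rest.

Step 1. $\xi\leftarrow x$, $\;a\leftarrow\max\{s(x),\ell\}$, $\;v\leftarrow u(x)$.

Step 2. $x\leftarrow\xi+[a>\tfrac15](y-\xi)$.

Step 3. $\ell\leftarrow[a>\tfrac25]\,[u(x)<v]\,[0<\tau<\tfrac14]$, with $\tau$ taken in $[0,1)$.

Step 4. $x\leftarrow\xi+[a>\tfrac45](y-\xi)$.

Step 5. $\dot x=-\nabla\Psi(x)$, $\;\dot\tau=\tfrac18[a>\tfrac35]$.

Let $G$ be the Krasovskii regularization of this locally bounded rule. All distances to be travelled are at most $1$, so each assignment is completed exactly within its step. If a bracket is at a threshold, the outcome may be anywhere between the two alternatives. In Steps 2 and 4, $x$ stays on the segment $[\xi,y]$, because its distance to this segment cannot increase. The normal cone term does not affect these statements, since it cannot increase the distance to a point of a convex factor.

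**THEOREM 6.2.** *Algorithm 6.1 converges stably on every $F\in\mathcal U$. Its multiplier space is the product of $\mathbb T^{n+2}$ and a convex body in $\mathbb R^{n+3}$.*

*Proof.* Let $x_i,y_i,\ell_i,\tau_i$ be the values at the start of the $i$th complete period of $\theta$, and put $a_i=\max\{s(x_i),\ell_i\}$. Reading $\tau_i$ modulo $1$, the steps give:

(P1) If $\ell_{i+1}>0$, then $a_i\ge2/5$, $u(y_i)\le u(x_i)$ and $0\le\tau_i\le1/4$. In particular, $y_{i+1}=y_i$.

(P2) If $a_i>2/5$, $u(y_i)<u(x_i)$ and $0<\tau_i<1/4$, then $\ell_{i+1}=1$.

Let $U\subset B$ be an open ball about $x_F$, so small that $s<1/5$ and $\nabla\Psi(x)^T(x-x_F)\ge0$ on its closure. Consider the open condition
$$x_i\in U,\qquad\text{and}\qquad \ell_i<\tfrac15\ \text{ or }\ y_i\in U. \tag{6}$$

We first show that (6) persists and keeps $x(t)$ in $U$. If $\ell_i<1/5$, then $a_i<1/5$, so $x$ only follows the gradient flow and $\ell_{i+1}=0$. If $y_i\in U$, then $x$ stays in $U$ by convexity and by the choice of $U$. By (P1), either $\ell_{i+1}=0$ or $y_{i+1}=y_i$.

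Next we show that every trajectory attains (6). Suppose first that $a_i\ge4/5$ infinitely often. Then the clock advances without bound. By density, it traverses an interval $0\le\tau\le1/2$ whose probe $y$ satisfies $\{u\le u(y)\}\subset U$.

Consider the last period $i$ that starts on this interval with $\tau_i<1/4$. The clock advances in this period, by at most $1/8$. Hence $\tau_i\ge1/8$ and $a_i\ge3/5$. If $u(x_i)\le u(y)$, then (6) already holds. Otherwise (P2) gives $\ell_{i+1}=1$, so the next period moves $x$ to $y$ and $x_{i+2}\in U$. By (P1), condition (6) holds at $i+2$.

Suppose instead that $a_i<4/5$ for all large $i$. Then $x_{i+1}$ is obtained from $x_i$ by the gradient flow alone, so the limit points of $(x_i)$ are stationary for $\Psi$. At a stationary point other than $x_F$, the Jacobian is singular and $s=1$. Since $s(x_i)<4/5$, we obtain $x_i\to x_F$. By (P1), either $\ell_{i+1}=0$ or $u(y_{i+1})\le u(x_i)$. Thus (6) holds for large $i$.

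Since $Z$ is compact, the set of trajectories is compact for uniform convergence on bounded intervals. As (6) is open, it is attained within a time independent of the trajectory. The ball $U$ was arbitrarily small, so the convergence is stable. □

## 7. Final remarks

In the continuous-time local model, the question of Qi and Yang has a two-sided answer. Multipliers can be confined to a fixed compact set without losing stable global convergence on the test problems. For $n\ge4$, however, that set must have Euler characteristic zero, and safeguarding in a box never suffices.

The results are not special to the orthant. For $F\in\mathcal C$, the solutions of the variational inequality over any closed convex set containing $B$ are the zeros of $F$. After a translation and scaling, the theorems therefore apply to mixed complementarity problems and to variational inequalities over any closed convex set with nonempty interior, with the corresponding test problems.

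The methods of Section 6 rely on exhaustive search. They show that the criterion is sharp, and no efficiency is claimed for them. Several questions remain open:

- the case of even nonzero $\chi(\Lambda)$ in dimensions $2$ and $3$;
- whether the stability assumption in Theorem 5.1 can be removed for methods that violate Assumption A;
- whether a single angle suffices for the whole class $\mathcal U$;
- the corresponding criterion for discrete-time algorithms with line searches.

## References

[1] Andreani, R., Birgin, E.G., Martínez, J.M. and Schuverdt, M.L. (2007), On Augmented Lagrangian Methods with General Lower-Level Constraints, *SIAM J. Optim.* 18, 1286–1309.

[2] Aubin, J.-P. and Cellina, A. (1984), *Differential Inclusions*, Springer, Berlin.

[3] Biggar, O., Papadimitriou, C. and Piliouras, G. (2026), On the Complexity of Learning Nash Equilibria, arXiv:2602.16016.

[4] Billups, S.C. and Watson, L.T. (2002), A Probability-One Homotopy Algorithm for Nonsmooth Equations and Mixed Complementarity Problems, *SIAM J. Optim.* 12, 606–626.

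[5] Chen, X., Qi, L. and Yang, Y.F. (2002), Lagrangian Globalization Methods for Nonlinear Complementarity Problems, *J. Optim. Theory Appl.* 112, 77–95.

[6] Conley, C. (1978), *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, Providence, RI.

[7] Coron, J.-M. (1992), Global Asymptotic Stabilization for Controllable Systems without Drift, *Math. Control Signals Systems* 5, 295–312.

[8] Dold, A. (1974), The Fixed Point Index of Fibre-Preserving Maps, *Invent. Math.* 25, 281–297.

[9] Federer, H. (1959), Curvature Measures, *Trans. Amer. Math. Soc.* 93, 418–491.

[10] Filippov, A.F. (1988), *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht.

[11] Hart, S. and Mas-Colell, A. (2003), Uncoupled Dynamics Do Not Lead to Nash Equilibrium, *Amer. Econ. Rev.* 93, 1830–1836.

[12] Kvalheim, M.D. (2025), Differential Topology of the Spaces of Asymptotically Stable Vector Fields and Lyapunov Functions, arXiv:2503.10828.

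[13] Mårtensson, B. (1985), The Order of Any Stabilizing Regulator Is Sufficient A Priori Information for Adaptive Stabilization, *Systems Control Lett.* 6, 87–91.

[14] Milionis, J., Papadimitriou, C., Piliouras, G. and Spendlove, K. (2023), An Impossibility Theorem in Game Dynamics, *Proc. Natl. Acad. Sci. USA* 120, e2305349120.

[15] Milnor, J. (1965), *Topology from the Differentiable Viewpoint*, University Press of Virginia, Charlottesville.

[16] Nazareth, J.L. and Qi, L. (1996), Globalization of Newton's Method for Solving Nonlinear Equations, *Numer. Linear Algebra Appl.* 3, 239–249.

[17] Qi, L. and Yang, Y.-F. (2002), NCP Functions Applied to Lagrangian Globalization for the Nonlinear Complementarity Problem, *J. Global Optim.* 24, 261–283.

[18] Saari, D.G. and Simon, C.P. (1978), Effective Price Mechanisms, *Econometrica* 46, 1097–1125.

[19] Soleymani, A., Farina, G., Jaillet, P. and Piliouras, G. (2026), Homological Barriers to Stable Learning of First-Order Nash Equilibria, arXiv:2611.11693.

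[20] Takens, F. (1981), Detecting Strange Attractors in Turbulence, *Lecture Notes in Mathematics* 898, Springer, Berlin, pp. 366–381.

[21] Toda, H. (1962), *Composition Methods in Homotopy Groups of Spheres*, Princeton University Press, Princeton, NJ.

[22] Wang, Q. (2026), Polynomial-Time Continuous Updates for Global Nash Convergence in Finite Games, arXiv:2612.00811.
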